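# Sets of convergence for approximation with linear combinations of tent functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Mycielski and Świerczkowski for tent functions and targets in $H^1_0(0,1)$, when every point of a countable set $E$ is sampled infinitely often. It converges uniformly on $E$ if the covering numbers of $E$ satisfy $\liminf_{\varepsilon\to0}\varepsilon 4^{N(E,\varepsilon)}=0$. It can diverge at a point of $E$ whenever $\overline E$ has positive Hausdorff dimension, and also when $E$ is a geometric progression with ratio close to 1. Thus the logarithmic restriction on the covering numbers is best possible up to a constant factor. Three problems of those authors receive negative answers.

## 1. Introduction and results

Our aim is to find out how far the convergence theorem of [8] depends on the choice of the sample points. We work in the setting of Example (A) of that paper.

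Let $H$ be the Hilbert space of absolutely continuous functions $u:[0,1]\to\mathbb R$ with $u(0)=u(1)=0$ and $\|u\|^2=\int_0^1 (u')^2<\infty$. For $0<y<1$ put $h(x,y)=\min\{x/y,(1-x)/(1-y)\}$. Given $f\in H$ and $x_0,x_1,\ldots\in(0,1)$, the algorithm is
$$(\mathcal A)\qquad f_0=0,\qquad f_{n+1}=f_n+a_nh(\cdot,x_n),\qquad a_n=f(x_n)-f_n(x_n).$$
The errors $e_n=f-f_n$ satisfy $e_{n+1}=P_{x_n}e_n$, where $P_x$ is the orthogonal projection onto $\{u:u(x)=0\}$. So $\mathcal A$ is a case of the algorithm of Kaczmarz [3], and
$$\sum_{i<n}\frac{a_i^2}{x_i(1-x_i)}=\|f\|^2-\|e_n\|^2. \tag{1}$$

It is proved in [8] that $f_n\to f$ uniformly if the normalized error at $x_n$ is always at least a fixed fraction of its supremum. Problem 1 of [8] asks whether density of $(x_n)$ is enough. Problem 2 asks whether every countable set is a set of convergence in the following sense.

Let $E\subset(0,1)$ be countable. An *$E$-sequence* is a sequence in $E$ in which every point of $E$ occurs infinitely often. We call $E$ a *set of convergence* if $f_n\to f$ uniformly on $E$ for all $f\in H$ and all $E$-sequences.

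**THEOREM 1.** *There is an absolute constant $q\in(0,1)$ with the following property. Suppose that a countable set $E\subset(0,1)$ satisfies one of the conditions:*

(a) *$E$ contains a strictly monotone sequence $(y_j)$ whose gaps $d_j=|y_{j+1}-y_j|$ are nonincreasing and satisfy $\inf_j d_j/q^j>0$;*

(b) *$\overline E$ has positive Hausdorff dimension.*

*Then there is an $f\in H$, equal to 1 at some point of $E$, such that for every $\varepsilon>0$ some $E$-sequence yields $\|f_n\|<\varepsilon$ for infinitely many $n$. In particular, $E$ is not a set of convergence.*

Thus the algorithm can be made to return infinitely often almost to its initial state.

For the opposite direction, let $N(E,\varepsilon)$ be the least number of intervals of length $\varepsilon$ which cover $E$.

**THEOREM 2.** *If $E\subset(0,1)$ is countable and $\liminf_{\varepsilon\to0}\varepsilon\,4^{N(E,\varepsilon)}=0$, then $E$ is a set of convergence.*

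**EXAMPLE 1.** The progression $\{\lambda^j:j\ge1\}$ is a set of convergence for $0<\lambda<1/4$, and is not one for $q\le\lambda<1$. Hence the number 4 in Theorem 2 cannot be replaced by any number in $(1,1/q)$.

**EXAMPLE 2.** The set $\{1/2,1/3,\ldots\}$ satisfies (a). The endpoints of the gaps of the ternary Cantor set satisfy (b). So do the rationals in $(0,1)$, which settles Problem 1.

**EXAMPLE 3.** Consider a Cantor set in $(0,1)$ whose $k$th generation consists of $2^k$ intervals of length $5^{-2^k}$. All its countable subsets are sets of convergence.

Problem 3 of [8] asks whether uniform convergence forces the sums in (1) to tend to $\|f\|^2$. The same construction shows that it does not.

**THEOREM 3.** *Assume* (b) *and let $\varepsilon>0$. There are $f\in H$ with $\|f\|\ge1$ and points $x_n\in E$ such that $f_n\to f$ uniformly on $[0,1]$, but $\sum_i a_i^2/(x_i(1-x_i))<\varepsilon$.*

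**Remark.** Finite sets are sets of convergence by the theorem of Amemiya and Ando [1]. The proof of Theorem 2 is a quantitative form of their induction on the number of projections. For related estimates see [4], and for infinitely many projections under other hypotheses see [2, 6].

The examples of norm divergence in [5, 10] use specially constructed subspaces. They rest on the fact that projections onto slowly turning lines rotate a vector with little loss. Here the hyperplanes are prescribed, and in Example 1 the angles between them are bounded below. We use a recursion instead: a finite part of $E$ replaces each step of a motion by about $M$ steps which are about $M$ times smaller, so that the sum of their squares decreases.

**UNSOLVED PROBLEMS.** 1. Which ratios $\lambda$ in Example 1 give sets of convergence? Our $q$ is very close to 1.

2. Characterize the sets of convergence among the sets whose closure has dimension zero.

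## 2. Derivation of patterns from (a) and (b)

Let $A\ge3$ be an integer. It is an absolute constant which will be fixed in Lemma 4.

Let $D\ge8$, let $M$ be a positive integer and put $\eta=(DM)^{-A}$. A *$(D,M)$-pattern* in an interval $I$ consists of:

- *sites* $s_1<\dots<s_7$, which cut $I$ into eight parts of length at least $|I|/D$;
- for each $p=1,\dots,7$, points $y_{p,-M-1}<\dots<y_{p,M+1}$ of $E$ within distance $\eta|I|$ of $s_p$.

Suppose that intervals $I_l=[\alpha_l,\beta_l]$, $l\ge0$, with $\beta_l\le\alpha_{l+1}$, carry $(D_l,M_l)$-patterns. Let $\delta_l$ be the least distance between two points $y_{p,i}$ of the $l$th pattern, and put
$$\theta_l=\frac{2(\beta_{l+1}-\alpha_l)}{|I_l|},\qquad \rho_l=\prod_{i<l}\frac{\theta_iD_i^A}{M_i},\qquad \Lambda_l=\prod_{i<l}2D_i^AM_i .$$
Every affine function $\gamma$ satisfies
$$\max_{I_{l+1}}|\gamma|\le\theta_l\max_{I_l}|\gamma|. \tag{2}$$

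**LEMMA 1.** *There is a $q<1$, depending only on $A$, such that under* (a) *or* (b)*, possibly after the reflection $x\mapsto1-x$, there are such intervals and patterns, all contained in one interval $[a,2a]$ with $a>0$, for which*
$$\sup_l M_l^2/\Lambda_l<\infty,\qquad \sum_l\Lambda_l\rho_l^2/\delta_l<\infty. \tag{3}$$

*Proof under* (a). We may assume that $y_j\uparrow z$ and $y_0\ge z/2$. Take $D_l=8$, $M_l=M=8^{3A+3}$, an integer $n\ge(2M+3)/\eta$, and $q=2^{-1/(2n)}$.

Call the block $[y_{kn},y_{(k+1)n}]$ *good* if $d_{kn}\le2d_{(k+1)n}$. Each gap of a good block is at most $2/n$ of its length. So the block carries an $(8,M)$-pattern with equally spaced sites.

Since $d_0/d_{kn}\le C2^{k/2}$, at most $k/2+O(1)$ of the first $k$ blocks are not good. Let $I_l$ be the $l$th good block and $k_l$ its index. Then $k_l\le2l+O(1)$, whence $1/\delta_l=O(2^l)$. The lengths of the blocks do not increase, so
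$$\theta_l\le2(k_{l+1}-k_l+1)\le2^{1+k_{l+1}-k_l}$$
and $\prod_{i<l}\theta_i=O(8^l)$. Therefore
$$\Lambda_l\rho_l^2/\delta_l=O\big((256\cdot8^{3A}/M)^l\big)=O(2^{-l}).$$
The first part of (3) is obvious.

*Proof under* (b). For some $a>0$ the set $\overline E\cap[a,2a]$ has positive dimension. By Frostman's lemma [7, Theorem 8.8] it carries a probability measure $\mu$ with $\mu(U)\le C|U|^\kappa$ for all intervals $U$, where $\kappa>0$. Choose consecutive intervals $I_l\subset[a,2a]\cap[0,1]$ of measure $\mu_l=1/((l+1)(l+2))$.

Cut $I_l$ into 15 intervals of equal measure. Each has length at least $1/D_l$, where $D_l=(15C/\mu_l)^{1/\kappa}$. In particular $D_l\ge15$ and $\theta_l\le D_l$. Put $M_l=\lceil4D_l^{3A+2}\rceil$, so that $\Lambda_l\rho_l^2\le2^{-l}$, and let $\eta_l=(D_lM_l)^{-A}$.

Each of the seven even-numbered intervals contains an interval of length at most $\eta_l|I_l|$ and measure at least $\eta_l\mu_l/30$. Place a site in the latter interval and cut it into $4M_l+5$ intervals of equal measure. The interior of each of these meets $E$. Choosing a point of $E$ in each odd-numbered one gives a pattern.

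Any two chosen points are separated by an interval of measure at least $\eta_l\mu_l/(30(4M_l+5))$. Thus $1/\delta_l$, like $M_l$, is bounded by a polynomial in $l$. Since $\Lambda_l\ge2^l$, (3) follows. ∎

## 3. Bends and the algorithm of Kaczmarz

For a finite $S\subset(0,1)$ let $R_S$ be the orthogonal projection onto the functions vanishing on $S$. Then $u-R_Su$ is the piecewise affine function which interpolates $u$ on $S\cup\{0,1\}$. By Kaczmarz's theorem [3], applied in the finite-dimensional space $\ker R_S$, the powers of $\prod_{x\in S}P_x$ converge to $R_S$.

The next lemma is the familiar estimate for projections with inexact data (compare [9]).

**LEMMA 2.** *If $R_i$ are orthogonal projections and $R_iu_{i-1}=R_iu_i$ for $1\le i\le n$, then*
$$\|R_n\cdots R_1u_0-u_n\|^2\le\sum_{i=1}^n\|u_i-R_iu_i\|^2 .$$

*Proof.* The vectors $z_i=R_i\cdots R_1u_0-u_i$ satisfy $z_i=R_iz_{i-1}-(u_i-R_iu_i)$, and the two terms are orthogonal. ∎

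Put $r_x(t)=\max\{t-x,0\}$. We consider finite sums $u=\sum c_xr_x$ with *knots* $x\in E\cup\{0\}$, and define
$$\tau u(t)=\sum_x c_x(t-x),\qquad J(u)=\sum_{x<y}c_xc_y(y-x).$$
The affine function $\tau u$, called the *tail* of $u$, agrees with $u$ to the right of its knots. If $\tau u=0$, then $u\in H$, and integration by parts gives $J(u)=-\|u\|^2$. In general,
$$J(u+cr_x)-J(u)=c\sum_yc_y|x-y|=c\,(2u(x)-\tau u(x)). \tag{4}$$

A *bend at* $x\in E\cup\{0\}$ is a passage from $u$ to $\tilde u=u+cr_x$, where $u(x)=0$ and $c\in\mathbb R$. A bend at 0 is always possible. For affine $\gamma,\tilde\gamma$ let $W(\gamma,\tilde\gamma)$ be the constant $\gamma\tilde\gamma'-\gamma'\tilde\gamma$. By (4), every bend satisfies
$$J(\tilde u)-J(u)=-W(\tau u,\tau\tilde u). \tag{5}$$

A *path* is a finite succession of bends. Its *height on* $I$ is the maximum of $|\tau u|$ on $I$ over its functions $u$. It *lies left of* $[\alpha,\beta]$ if all its knots and bends are in $[0,\alpha]$. It *meets* $x$ if some convex combination of two consecutive functions vanishes at $x$.

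**LEMMA 3.** *Let $I$ carry a pattern with least distance $\delta$. Suppose that a path of $n$ bends lies left of $I$, has height at most $\rho$ on $I$, and leads from $u$ to $\tilde u$, where $\tau u=\tau\tilde u=0$. Then for every $\varepsilon>0$ there is a finite product $Q$ of projections with*
$$\|Qu-\tilde u\|\le(2n\rho^2/\delta)^{1/2}+\varepsilon .$$
*The factors of $Q$ are $P_\xi$, where $\xi=y_{1,0}$, and all the $P_x$ for which $x\ne0$ is the place of a bend.*

*Proof.* Replace each function of the path by the element of $H$ which agrees with it on $[0,\xi]$ and is affine on $[\xi,1]$. This gives $u_0=u,u_1,\dots,u_n=\tilde u$.

If the $i$th bend is at $x$, let $R_i=R_S$ with $S=\{x,\xi\}\setminus\{0\}$. Then $R_i(u_i-u_{i-1})=0$. Since $u_i(x)=0$ and $|u_i(\xi)|\le\rho$,
$$\|u_i-R_iu_i\|^2\le\rho^2\Big(\frac1{\xi-x}+\frac1{1-\xi}\Big)\le\frac{2\rho^2}{\delta}.$$
Apply Lemma 2 and approximate each $R_i$ by Kaczmarz's theorem. ∎

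## 4. The refinement lemma

A *link* is a path of at most 25 bends whose first and last functions have zero tails and the same value of $J$. A *chain* is a succession of links.

**LEMMA 4.** *For a sufficiently large absolute constant $A$ the following holds. Let $I=[\alpha,\beta]$, $\beta\le2\alpha$, carry a $(D,M)$-pattern. Let $b\in H$ be the piecewise affine function with knots in the pattern such that*
$$b(y_{2,i})=b(y_{3,i})=-i/M\quad(|i|\le M),\qquad b(y_{5,1})=1/M,$$
*and $b=0$ at the other points of the pattern.*

*Suppose that a chain of $n\ge1$ links from $w$ to $\tilde w$ lies left of $I$ and has height at most $\rho>0$ on $I$. Then there is a chain from $w+\rho b$ to $\tilde w+\rho b$ with at most $D^AM(n+M^2)$ links and height at most $D^A\rho/M$ on $I$. Its knots and bends are at those of the old chain, at 0, or in the pattern. It meets every point of $I$, and every point of $[0,\alpha]$ met by the old chain.*

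*Proof.* We may assume that $\rho=1$. By adding trivial links and treating groups of $M^2$ links separately, we may assume that $n=M^2$. We must then produce at most $D^AM^3$ links.

An increasing affine change of variable only multiplies $J$ by a constant, so we take $I=[0,1]$. The old origin becomes a point $o\le-1$, and the values of $r_o$ on $I$ differ by a factor of at most 2.

We write $r_{p,i}$ for $r_{y_{p,i}}$. The notation $X\lesssim Y$ means $|X|\le D^cY$ with an absolute exponent $c$ which does not depend on $A$.

Split each given bend into $M$ equal bends. We obtain $w_0=w,\dots,w_m=\tilde w$ with $m\le25M^3$. Their tails $\gamma_\nu$ satisfy $|\gamma_\nu|\le1$ and $|\gamma_{\nu+1}-\gamma_\nu|\le2/M$ on $I$. Also $\gamma_0=\gamma_m=0$ and, by (5),
$$\sum_{\nu<m}W(\gamma_\nu,\gamma_{\nu+1})=0. \tag{6}$$
For $\nu>m$ put $w_\nu=\tilde w$ and $\gamma_\nu=0$.

In Steps 1–3 we construct linear combinations $g_0,\dots,g_N$ of the $r_{p,i}$ with $p\le4$, where $g_0=g_N=0$ and $m\le N\lesssim M^3$. Let $v_\nu$ be obtained from $\gamma_\nu+g_\nu$ by replacing every $r_{p,i}$ by $r_{s_p}$. We shall have:

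(i) $v_\nu=0$ on $[s_4,1]$;

(ii) $g_{\nu+1}-g_\nu$ is a sum of at most three terms $cr_{p,i}$, each with $c\lesssim1/M$ and $|b(y_{p,i})+v_\nu(s_p)|\le1/M$.

*Step 1: cancelling the tails.* Put $X_\nu=\gamma_\nu(s_2)$ and $Y_\nu=\gamma_\nu(s_4)$, and let $\Delta$ denote the forward difference. For $\nu<m$ choose an integer $i_\nu$ with $|i_\nu|\le M$ and $|i_\nu/M-X_\nu|\le1/M$, and set
$$g_{\nu+1}=g_\nu+\frac{\Delta X_\nu\,r_{4,0}-\Delta Y_\nu\,r_{2,i_\nu}}{s_4-s_2}.$$
Then $v_\nu=\gamma_\nu+(X_\nu r_{s_4}-Y_\nu r_{s_2})/(s_4-s_2)$, which gives (i) and (ii).

Let $\lambda_p=1/(s_{p+1}-s_p)\in[1,D]$. Since $X_m=Y_m=0$, we can write $g_m=\lambda_2\sum_im_ir_{2,i}$, and
$$\sum_i m_i=0,\qquad\sum_i|m_i|\lesssim M^2,\qquad\sum_i\frac iM\,m_i\lesssim M. \tag{7}$$
Only the last estimate needs an argument. By (6), $\sum(X_\nu\Delta Y_\nu-Y_\nu\Delta X_\nu)=0$. Also $\sum\Delta(X_\nu Y_\nu)=0$. Hence
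$$2\sum X_\nu\Delta Y_\nu=-\sum\Delta X_\nu\Delta Y_\nu\lesssim M.$$
Replacing $X_\nu$ by $i_\nu/M$ changes $\sum X_\nu\Delta Y_\nu$ by at most $2m/M^2\lesssim M$. This proves (7).

*Step 2: removing most of $g_m$.* We walk in the lattice $\{-M,\dots,M\}^2$, starting at $(0,0)$. The steps $(i,j)\to(i+1,j)$ and $(i,j)\to(i,j+1)$ add to $g$, respectively,
$$\frac{\lambda_1r_{1,0}-(\lambda_1+\lambda_2)r_{2,i}+\lambda_2r_{3,j}}M,\qquad \frac{\lambda_2r_{2,i}-(\lambda_2+\lambda_3)r_{3,j}+\lambda_3r_{4,0}}M .$$
The reverse steps subtract the same functions. At the position $(i,j)$ the function $v$ vanishes outside $(s_1,s_4)$, and $v(s_2)=i/M$, $v(s_3)=j/M$. So (i) and (ii) hold.

The circuit $(0,0)\to(i,0)\to(i,M)\to(0,M)\to(0,0)$ takes at most $4M$ steps. Its net contribution to $g$ is
$$\lambda_2\Big(r_{2,i}-r_{2,0}+\frac iM(r_{3,0}-r_{3,M})\Big).$$
For each $i\ne0$ we traverse it $-\lfloor m_i\rfloor$ times, a negative number meaning the reverse direction. By (7) this takes $\lesssim M^3$ steps.

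Afterwards the coefficients of $r_{2,i}$, $i\neq0$, lie in $[0,\lambda_2)$, and that of $r_{3,M}$ is $\lesssim M$ by (7). The only other terms are $r_{2,0}$ and $r_{3,0}$, and the coefficients at each site sum to zero. Hence the sum of the absolute values of all coefficients is $\lesssim M$.

*Step 3: removing the rest.* For $i=-M,\dots,M-1$ in turn, let $c$ be the current coefficient of $r_{2,i}$. Walk straight to $(i,0)$, add $cM^{-2}(r_{2,i+1}-r_{2,i})$ in each of $M^2$ steps, and walk back.

This moves the coefficient from $r_{2,i}$ to $r_{2,i+1}$ without increasing the sum of the absolute values. So $c\lesssim M$ throughout, and (i) and (ii) hold. Do the same at the third site, using the positions $(0,j)$. Since the coefficients at each site sum to zero, we reach $g_N=0$ after $\lesssim M^3$ steps.

*Step 4: making the tails exactly zero.* The absolute values of the coefficients of any $g_\nu$ have sum $\lesssim M^2$. So by (i) the tail of $w_\nu+b+g_\nu$ is a constant $\lesssim\eta M^2$. For $T\in\mathbb R$ put
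$$u_{\nu,T}=w_\nu+b+g_\nu+T(r_{5,1}-r_{5,0})+c_\nu(T)(r_{6,0}-r_{7,0}),$$
where $c_\nu(T)$ is determined by $\tau u_{\nu,T}=0$. The function $c_\nu$ is affine, with slope $\lesssim\eta$. For $|t-s_p|\le\eta$ we have
$$|c_\nu(T)|+|u_{\nu,T}(t)-b(t)-v_\nu(s_p)|+\Big|\frac{d}{dT}J(u_{\nu,T})-\frac2M\Big|\lesssim\eta(M^2+|T|). \tag{8}$$
The first two estimates follow by moving the knots and $t$ to their sites. For the third, (4) shows that the derivative equals
$$2\big(u(y_{5,1})-u(y_{5,0})\big)+2c_\nu'(T)\big(u(y_{6,0})-u(y_{7,0})\big),\qquad u=u_{\nu,T},$$
and we apply the second estimate together with (i).

Call $T$ *small* if the left side of (8) is at most $1/M$ for all $\nu,p,t$.

*Step 5: the bends.* For small $T,T'$ we pass from $u_{\nu,T}$ to $u_{\nu+1,T'}$ as follows.

First make three bends at $o$, adding $\varphi$, $-2\varphi$ and $\varphi$, where $\varphi=2r_o/(Mr_o(0))$. They meet every $t\in I$ with $|u_{\nu,T}(t)|\le2/M$.

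Next add $w_{\nu+1}-w_\nu$. This is a bend, since $u_{\nu,T}=w_\nu$ to the left of $I$.

It remains to add at most seven terms $cr_y$, with $y$ in the pattern. By (i), (ii) and smallness, each has $c\lesssim1/M+|T-T'|$ and $|u_{\nu,T}(y)|\le2/M$. If $u$ is the current function, such a term is added by three bends:
$$\text{subtract }\frac{u(y)}{r_o(y)}\,r_o,\qquad\text{add }cr_y,\qquad\text{restore the subtracted function.} \tag{9}$$
The whole path has at most $3+1+21=25$ bends, and its height on $I$ is $\lesssim1/M+|T-T'|$.

*Step 6: keeping $J$ constant.* Take $T'=T$ in Step 5. By (5) there is a $K\lesssim1$ such that
$$|J(u_{\nu+1,T})-J(u_{\nu,T})|\le K/M^2$$
for all small $T$. Since $KN/M\lesssim M^2$ and $\eta=(DM)^{-A}$, (8) shows that every $T$ with $|T|\le KN/M$ is small, provided $A$ is large enough. On this range $J(u_{\nu,T})$ increases with $T$ at a rate of at least $1/M$.

Starting from $T_0=0$ we can therefore choose $T_1,\dots,T_N$ with
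$$|T_{\nu+1}-T_\nu|\le K/M,\qquad J(u_{\nu+1,T_{\nu+1}})=J(u_{\nu,T_\nu}).$$
Step 5 joins these functions by $N\lesssim M^3$ links of height $\lesssim1/M$. For large $A$ these are the required bounds.

We have $u_{0,0}=w+b$ and $u_{N,0}=\tilde w+b$. Since $w$ and $\tilde w$ have zero tails and their knots lie left of $I$,
$$J(u_{N,0})=J(\tilde w)+J(b)=J(w)+J(b)=J(u_{N,T_N}).$$
Monotonicity in $T$ gives $T_N=0$, so the chain ends at $\tilde w+b$.

To the left of $I$ the fourth bends of the links reproduce the old path, so the points met there before are met again. If $t\in I$ and $b(t)=0$, then $w+b$ vanishes at $t$. If $b(t)\ne0$, then $t$ is within $\eta$ of $s_p$, where $p$ is 2, 3 or 5. For some $\nu$ we have $|b(t)+v_\nu(s_p)|\le1/M$, by the walks of Step 3 if $p=2,3$ and by (i) if $p=5$. The first three bends of the corresponding link meet $t$. ∎

## 5. Proof of Theorems 1 and 3

Fix $A$ as in Lemma 4, and take $q$ and the patterns from Lemma 1. Let $b_l$ be the function $b$ of the $l$th pattern. These functions have disjoint supports and $\|b_l\|^2\le10/\delta_l$. By (3), the series
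$$G_l=\sum_{i\ge l}\rho_ib_i$$
converges in $H$, and $\|G_l\|\to0$.

**LEMMA 5.** *Suppose that a chain from $w$ to $\tilde w$ lies left of $I_l$ and has height at most $\rho_l$ on $I_l$. Let $x\in E\cap I_l$ and $\varepsilon>0$. Then*
$$\|Q(w+G_l)-(\tilde w+G_l)\|<\varepsilon$$
*for some finite product $Q$ of projections $P_y$, $y\in E$, which contains $P_x$. Each $y$ used is the place of a bend of the chain or belongs to $\bigcup_{i\ge l}I_i$.*

*Proof.* Apply Lemma 4 in $I_l,\dots,I_{L-1}$ successively, using (2) each time. We obtain a chain from $w+G_l-G_L$ to $\tilde w+G_l-G_L$ which lies left of $I_L$, has height at most $\rho_L$ on $I_L$, and meets $x$.

The numbers of links satisfy $n_{i+1}\le D_i^AM_i(n_i+M_i^2)$. By the first part of (3) and induction, $n_L\le C\Lambda_L$ with $C$ independent of $L$.

Split one bend at a function vanishing at $x$, and insert there a trivial bend at $x$. Lemma 3 then gives a product $Q$ of the required kind for which the norm in question is at most
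$$\big(2(25C\Lambda_L+2)\rho_L^2/\delta_L\big)^{1/2}+\varepsilon/2+2\|G_L\|.$$
By (3) this is less than $\varepsilon$ for large $L$. ∎

*Proof of Theorem 1.* Let $f=G_0$. It equals 1 at the point $y_{2,-M}$ of the pattern in $I_0$.

For every $x\in E$ there are products $Q$ of projections $P_y$, $y\in E$, which contain $P_x$ and make $\|Qf-f\|$ arbitrarily small. Indeed, if $f(x)=0$, take $Q=P_x$. Otherwise $x$ lies in some $I_l$, and we apply Lemma 5 to a trivial link with $w=\tilde w=G_0-G_l$.

List the points of $E$ so that each occurs infinitely often. For the $j$th entry choose such a product $Q_j$ with $\|Q_jf-f\|<2^{-j}\varepsilon$. The factors of $Q_1,Q_2,\ldots$, in the order of application, define an $E$-sequence. Since the $Q_j$ are contractions,
$$\|Q_j\cdots Q_1f-f\|<\varepsilon\quad\text{for all }j.$$
The left side is $\|f_n\|$ at the end of the $j$th product. ∎

*Proof of Theorem 3.* In case (b) of Lemma 1, $E$ has a limit point in the interior of each $I_l$. Choose three close points of $E$ there, and let $\sigma_l$ be the tent function of norm 1 with these knots. We take the points so close that
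$$\max|\sigma_l|\le\tfrac14\min\{\rho_{l+1},\rho_{l+2}\}.$$
Let $p_l$ be the first knot of $\sigma_{l-1}$, let $z=\lim\alpha_l$, and put $F_l=\sigma_{l-1}+G_l$.

The functions $\sigma_{l-1}\cos\vartheta+\sigma_l\sin\vartheta$ have zero tails and $J=-1$. Two of them with close values of $\vartheta$ differ by six terms $cr_y$ with $c$ as small as we wish. So (9), with $o=0$, joins them by a link of 18 bends. Its height on $I_{l+1}$ is at most $\rho_{l+1}$, because all our intervals lie in $[a,2a]$. By Lemma 5, projections at points of $E\cap[p_l,z]$ carry $\sigma_{l-1}+G_{l+1}$ arbitrarily close to $F_{l+1}$.

Take $f=F_L$ with $L$ large, and numbers $\varepsilon_l>0$ with a small sum. For $l=L,L+1,\ldots$ we proceed as follows, $e$ being the current error.

1. Let $S\subset E$ be the finite set consisting of $p_l$, the knots of $e$ in $(0,p_l)$, and the knots of $b_l$. Project cyclically at the points of $S$ until the error is within $\varepsilon_l$ of $R_Se$. Note that $R_SF_l=\sigma_{l-1}+G_{l+1}$.
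2. Apply projections at points of $E\cap[p_l,z]$ which carry $\sigma_{l-1}+G_{l+1}$ to within $\varepsilon_l$ of $F_{l+1}$.

After stage $l$ the error is within $2\sum_i\varepsilon_i$ of $F_{l+1}$, whose norm is at least 1. Since $\|f\|^2=1+\|G_L\|^2$, identity (1) gives the required bound on the series.

It remains to prove uniform convergence. Put $\omega_l=\|f\|\sqrt{z-p_l}$, so that $\omega_l\to0$. The function $R_Se$ vanishes on $[0,p_l]$ and is affine on $[z,1]$. Hence $\max|R_Se|\le\omega_l$.

During part 1 the errors stay within $\|e-R_Se\|$ of $R_Se$. This quantity tends to 0, because its square is $\|e\|^2-\|R_Se\|^2$, the sequence $\|e_n\|$ converges, and $\varepsilon_l\to0$.

During part 2 each new error has a zero in $[p_l,z]$, so it is bounded there by $\omega_l$. It differs from the error at the end of part 1 by a piecewise affine element of $H$ with knots in $[p_l,z]$. That difference is therefore bounded everywhere by $2\omega_l+\varepsilon_l$. Thus $e_n\to0$ uniformly. ∎

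## 6. Proof of Theorem 2

Let $0\ne f\in H$ and an $E$-sequence be given. Partition $E$ into $N=N(E,\varepsilon)$ nonempty sets $E_p$ of diameter at most $\varepsilon$, and put $\omega=\|f\|\sqrt\varepsilon$. Every $e_n$ varies by at most $\omega$ on each $E_p$.

By (1) there is an $n_0$ with $|a_n|\le\omega$ for $n\ge n_0$. So if $n\ge n_0$ and $x_n\in E_p$, then
$$|e_n|\le2\omega\quad\text{and}\quad|e_{n+1}|\le\omega\quad\text{on }E_p. \tag{10}$$

Let $B_k$ be the supremum of $\max|e_n-e_m|$ over all $n\ge m\ge n_0$ such that $x_m,\dots,x_{n-1}$ visit at most $k$ of the sets $E_p$. Thus $B_0=0$.

Consider such $m,n$ and a visited set $E_p$. Before the first visit to $E_p$, and after the last one, at most $k-1$ sets are visited. Hence, by (10),
$$|e_m|\le B_{k-1}+2\omega\quad\text{and}\quad|e_n|\le B_{k-1}+\omega\quad\text{on }E_p. \tag{11}$$
The function $e_n-e_m$ is piecewise affine, vanishes at 0 and 1, and has its knots in the visited sets. Its modulus attains its maximum at a knot. Therefore $B_k\le2B_{k-1}+3\omega$, and $B_k\le3(2^k-1)\omega$.

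For large $n$ all the sets $E_p$ are visited between $n_0$ and $n$. So (11) gives
$$\limsup_{n\to\infty}\,\sup_E|e_n|\le B_{N-1}+\omega\le\tfrac32\|f\|\big(\varepsilon\,4^{N(E,\varepsilon)}\big)^{1/2}.$$
By hypothesis the right side can be made arbitrarily small. ∎

## References

[1] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[2] R. Eskandari and M. S. Moslehian, *Convergence of random products of countably infinitely many projections*, arXiv:2405.04848.

[3] S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Acad. Polon. Sci. Lett. A 35 (1937), 355–357.

[4] B. Kirchheim, E. Kopecká and S. Müller, *Do projections stay close together?*, J. Math. Anal. Appl. 350 (2009), 859–871.

[5] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. 223 (2014), 175–186.

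[6] S. Kwapień and J. Mycielski, *On the Kaczmarz algorithm of approximation in infinite-dimensional spaces*, Studia Math. 148 (2001), 75–86.

[7] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge Univ. Press, 1995.

[8] J. Mycielski and S. Świerczkowski, *Uniform approximation with linear combinations of reproducing kernels*, Studia Math. 121 (1996), 105–114.

[9] D. Needell, *Randomized Kaczmarz solver for noisy linear systems*, BIT 50 (2010), 395–403.

[10] A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354.
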